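# Nearly Tight Query Bounds for Approximate Cross Validation: Strongly Convex Supervised, Semi-supervised and Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate cross-validation (CV) aims to deliver the CV score for about the price of one fit. Zhu and Liu proposed such an approximation for supervised, semi-supervised and pairwise learning, with a stated error of $O(1/t^2)$ for $t$ folds. We determine, up to logarithmic factors, the best accuracy that any algorithm can reach in their framework. The objective is strongly convex, its $N$ loss terms have three bounded derivatives, and the dimension is at least $t$. Cost is the number $Q$ of value, gradient and Hessian-vector queries to single terms. Between the cost of one fit and that of $t$ fits, the minimax root-mean-square error for a fixed partition is $\tilde\Theta(\sqrt N/(tQ))$. Random folds divide this by the fold size. For leave-pair-out CV on $p$ points in dimension at least $p$, the error is a staircase: it is $\tilde\Theta(1/Q)$ from about $p^2$ to $p^3$ queries, drops there by a factor of about $\sqrt p$, and is then $\tilde\Theta(p^{-2}Q^{-1/2})$ up to about $p^4$ queries. Hence the stated leave-pair-out rate $p^{-2}$ cannot be improved by a polynomial factor at the cost of one fit.

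## CCS CONCEPTS

• **Computing methodologies** → **Cross-validation**; • **Theory of computation** → **Oracles and decision trees**.

## KEYWORDS

cross-validation, pairwise learning, semi-supervised learning, query complexity, trace estimation

## 1 INTRODUCTION

Cross-validation refits a model once for every hold-out set. This is especially costly in pairwise learning, where $p$ points give about $p^2$ loss terms and about $p^2$ pairs to hold out.

Many methods replace the refits by an expansion around one fit: influence functions and the infinitesimal jackknife in [8, 14], Newton steps in [4, 21], higher-order expansions in [7], and Bouligand influence functions for manifold regularization in [15]. Zhu and Liu [24] treat supervised, semi-supervised and pairwise learning together. Their error bounds assume exact products with the inverse Hessian, while their implementation uses the stochastic solver LiSSA [1]. The cost of these products in high dimension is discussed in [19]. For linear models it is reduced by low-rank approximation in [20] and by random probes in [9, 18].

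These works leave open which combinations of accuracy and cost are possible. Lower bounds are known for minimizing a finite sum [23], for estimating the trace of one matrix [12, 16], and for the statistical error of CV [17]. We know of no published lower bound on the number of derivative evaluations needed to compute the CV score. This paper proves such bounds for the framework of [24] and matches them up to logarithmic factors. Our contributions are:

(1) **Lower Bounds.** We prove two unconditional lower bounds against all adaptive randomized algorithms (Theorems 4.1 and 4.2). The first already holds for quadratic losses, so extra smoothness does not remove it.

(2) **A Matching Algorithm.** Its main part estimates a weighted trace of the inverse of an average of $N$ matrices (Lemma 3.2). Up to logarithms, its error bound is $\sqrt N$ times smaller than that of Hutch++ [16] with the same number of queries.

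(3) **A Staircase for Pairwise Learning.** In dimension at least $p$, leave-pair-out accuracies $p^{-3}$ and $p^{-7/2}$ both cost $\tilde\Theta(p^3)$ queries. The cost changes polynomially on either side of this plateau (Corollary 5.3).

(4) **The Limits of Training Once.** Table 1 gives the optimal error at the cost of one fit. The pairwise rate of [24] is optimal. Of the three terms in the semi-supervised rate, the largest can be removed and the middle one cannot. The supervised leave-one-out rate is out of reach at this cost.

**Table 1: Minimax error up to logarithmic factors, under Assumption 1, with $N\log^3N$ queries and $\min(t,d)\ge N^{\Omega(1)}$.** Here $s$ of the $p$ points can be held out and $d$ is the dimension. We have $N=s$ in supervised learning and $N=p^2$ otherwise.

| Scheme | Bound stated in [24] | Optimal error |
|---|---|---|
| Supervised leave-one-out | $s^{-2}$ | $s^{-3/2}$ |
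| Semi-supervised leave-one-out | $s^{-2}+(sp)^{-1}+p^{-2}$ | $(sp)^{-1}$ |
| Leave-pair-out | $p^{-2}$ | $p^{-2}$ |
| $t$ fixed folds | $t^{-2}$ | $1/(t\sqrt N)$ |
| $t$ random folds | $t^{-2}$ | $1/(s\sqrt N)$ |

Section 2 sets up the problem. Section 3 describes the algorithm and Section 4 gives the lower bounds. Section 5 specializes the results to the three kinds of learning, and Section 6 concludes. The proofs follow the references as supplementary material.

## 2 A UNIFIED FRAMEWORK

### 2.1 A General Form

There are $p$ points, and those in $\mathcal S=\{1,\dots,s\}$ can be held out. The parameter lies in the closed unit ball $\Theta\subset\mathbb R^d$. As in [24, Eq. (2)], removing a set $W\subset\mathcal S$ of size $v\le s/2$ leaves the objective

$$F_W(\theta)=\frac{\gamma_S}{s-v}\sum_{i\in\mathcal S\setminus W}\ell_i(\theta)+\frac{\gamma_P}{(p-v)^2}\sum_{i,j\notin W}\ell_{ij}(\theta)+R(\theta),\tag{1}$$

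where $\ell_{ij}=\ell_{ji}$. Let $\theta_W$ be its minimizer and $e_W$ the evaluation loss on $W$. For a family of $K$ hold-out sets of size $v$, write $\operatorname{avg}_W$ for the mean over the family. The target is

$$\mathrm{CV}=\operatorname{avg}_W e_W(\theta_W).$$

Let $\bar F$ and $\bar e$ be the means of $F_W$ and $e_W$ over *all* $v$-subsets of $\mathcal S$. In supervised learning, $\bar F$ is the full-data objective.

**Assumption 1.** All training terms, all evaluation terms and $R$ are $C^3$ on $\Theta$, and their first three derivatives have operator norm at most $L$. For every $v$-subset $W$, the function $F_W$ is $\sigma$-strongly convex. Each $F_W$, and also $\bar F$, has a stationary point in $\Theta$.

These are the conditions of [24, Lemma 4.3], together with explicit conditions on $R$, the evaluation terms and stationarity. We fix $0<\sigma\le1/2$ and $L\ge1$. The constants $c,C>0$ and all implied constants depend only on $\sigma$ and $L$. A tilde hides powers of $\log N$.

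### 2.2 Examples

*2.2.1 SUPERVISED LEARNING.* Here $(\gamma_S,\gamma_P)=(1,0)$ and $N:=s$. The function $e_W$ is the mean of terms $e_i$ over $i\in W$.

*2.2.2 SEMI-SUPERVISED LEARNING.* Here $(\gamma_S,\gamma_P)=(1,1)$, the set $\mathcal S$ consists of the labeled points, and $N:=p^2$. The function $e_W$ is as above.

*2.2.3 PAIRWISE LEARNING.* Here $(\gamma_S,\gamma_P)=(0,1)$, $s=p$, $v\ge2$ and $N:=p^2$. The function $e_W$ is the mean of terms $e_{ij}$ over pairs of distinct points of $W$.

In each case $N$ is the number of terms up to a constant factor. We consider three families of hold-out sets, and attach a number $\nu$ to each.

- **Fixed folds.** The family is a given partition of $\mathcal S$ into $t\ge2$ sets of size $m=s/t$. Here $K=t$ and $\nu:=1$. Leave-one-out is the case $t=s$.
- **Random folds.** The partition is uniformly random, independent of the losses, and shown to the algorithm. Here $K=t$ and $\nu:=1/m$.
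- **Leave-pair-out**, for pairwise learning. The family consists of all pairs. Here $K=\binom p2$, and we put $t:=p$ and $\nu:=1$.

### 2.3 The Query Model

A *query* names one training or evaluation term $f$, a point $\theta\in\Theta$ and a vector $u$. It returns $f(\theta)$, $\nabla f(\theta)$ and $\nabla^2f(\theta)u$. The regularizer is known. This is the access that automatic differentiation provides and that LiSSA uses. Define

$$\mathcal E(Q)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \Big(\mathbb E\,(\widehat{\mathrm{CV}}-\mathrm{CV})^2\Big)^{1/2}.$$

The infimum is over adaptive randomized algorithms making at most $Q$ queries. The supremum is over instances satisfying Assumption 1. For random folds, the expectation includes the partition.

**Remark 1.** Gradient descent fits one model to any fixed inverse-polynomial accuracy with $O(N\log N)$ queries. We therefore call $\tilde O(N)$ queries the cost of one fit. Arithmetic between queries is not counted. This strengthens the lower bounds, but it means that our upper bounds are not running-time bounds.

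## 3 FAST APPROXIMATE CROSS-VALIDATION

### 3.1 Taylor Expansion with an Exact Remainder

By gradient descent, and without using the partition, compute $\tilde\theta\in\Theta$ and $z\in\mathbb R^d$ such that

$$\|\nabla\bar F(\tilde\theta)\|\le1/N,\qquad\|Hz-\nabla\bar e(\tilde\theta)\|\le1/N,\qquad\text{where }H=\nabla^2\bar F(\tilde\theta).$$

This takes $O(N\log N)$ queries. Put $\Delta_W=H-\nabla^2F_W(\tilde\theta)$ and

$$g_W=-\nabla F_W(\tilde\theta),\quad q_W=\nabla e_W(\tilde\theta)-Hz,\quad w_W=\Delta_Wz,\quad\Gamma=\operatorname{avg}_W g_Wq_W^{\mathrm T}.$$

One query to each term at $(\tilde\theta,z)$ determines $g_W,q_W,w_W$ and $e_W(\tilde\theta)$ for all $W$. Define

$$\begin{aligned}
T_W(x)&=\nabla F_W(\tilde\theta+x)-\nabla F_W(\tilde\theta)-\nabla^2F_W(\tilde\theta)x,\\
E_W(x)&=e_W(\tilde\theta+x)-e_W(\tilde\theta)-\nabla e_W(\tilde\theta)^{\mathrm T}x,\\
\Psi_W(x,y)&=E_W(x)+w_W^{\mathrm T}x+y^{\mathrm T}\Delta_Wx-(z+y)^{\mathrm T}T_W(x).
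\end{aligned}$$

Let $x_W=\theta_W-\tilde\theta$ and $y_W=H^{-1}q_W$. Stationarity gives $Hx_W=g_W+\Delta_Wx_W-T_W(x_W)$. Since $\nabla e_W(\tilde\theta)=H(z+y_W)$, we obtain the identity

$$\mathrm{CV}=\operatorname{avg}_W\big[e_W(\tilde\theta)+z^{\mathrm T}g_W\big]+\operatorname{tr}(H^{-1}\Gamma)+\operatorname{avg}_W\Psi_W(x_W,y_W).\tag{2}$$

The first term is already known. To control the other two, let $\tau_k(\Gamma)$ be the sum of all singular values of $\Gamma$ except the $k$ largest, and let

$$M_W=\|g_W\|\big(\|g_W\|+\|w_W\|+\|q_W\|/t\big),\qquad M^2=\operatorname{avg}_WM_W^2.$$

**Lemma 3.1.** *Under Assumption 1, $\mathbb E\,\tau_0(\Gamma)^2=O(\nu^2/t^2)$ and $\mathbb EM^2=O(\nu^2/t^4)$. If $k\ge\min(t,d)$, then $\tau_k(\Gamma)=0$ for fixed or random folds, and $\tau_k(\Gamma)=O(t^{-2})$ for leave-pair-out.*

### 3.2 Calculating the Linear Term

**Lemma 3.2.** *Let $n\ge2$ be a power of two. Let $H=\frac1n\sum_{a=1}^nH_a\succeq\sigma I$, where the $H_a$ are symmetric and $\|H_a\|=O(1)$. For any known matrix $\Gamma$ and integer $k\ge1$, one can estimate $\operatorname{tr}(H^{-1}\Gamma)$ from $O(nk\log^2n)$ products $H_au$, with root-mean-square error*

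$$O\left(\frac{\tau_k(\Gamma)\sqrt{\log n}}{k\sqrt n}+\frac{\tau_0(\Gamma)}{n^{10}}\right).$$

**Remark 2.** Ignoring logarithms, at the same cost Hutch++ applied to accurate solves guarantees error $\tau_0/k$, and averaging independent stochastic solves guarantees $\tau_0/\sqrt{nk}$. Lemma 3.2 obtains both gains together. It writes one accurate solve as a telescoping sum of about $2n$ mini-batch solves. The sum is exact for every choice of batches, so the batches cause no error of their own, and each summand gets a fresh probe.

The probes come from [9, 11], deflation from [16], and the stochastic solver from [1]. Telescoping has been used for traces over polynomial degrees in [10] and over a tree of time steps in [22].

### 3.3 Calculating the Remainder

**Lemma 3.3.** *Under Assumption 1, for every integer $1\le k\le K$, the last term of (2) can be estimated from $O(Nk\log^2N)$ queries with root-mean-square error $O\big(M\sqrt{\log N/(Nk)}\big)$.*

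**Remark 3.** The proof applies multilevel Monte Carlo [6] to stochastic gradient iterates, as in [2], with the control variate of [13].

### 3.4 Complexity Analysis

**Theorem 3.4.** *Under Assumption 1, for every integer $1\le k\le K$, there is an algorithm with $O(Nk\log^2N)$ queries and root-mean-square error*

$$O\left(\frac{\nu\sqrt{\log N}}{tk\sqrt N}\right).$$

*If $k\ge\min(t,d)$, its error is $O\big(\nu\sqrt{\log N}/(t^2\sqrt{Nk})\big)$.*

## 4 ERROR ANALYSIS

### 4.1 Unified Lower Bounds

**Theorem 4.1.** *In every setting of Section 2.2, if $N\le Q\le cN\min(t,d)$, then*

$$\mathcal E(Q)\ge c\,\frac{\nu\sqrt N}{tQ}.$$

*This holds even for quadratic training terms, known linear evaluation terms and $R=\frac12\|\theta\|^2$.*

**Remark 4.** Each training term hides a random orthogonal matrix whose order is a large multiple of $Q/N$. The algorithm cannot explore most of these matrices fully, and the score depends on their unexplored parts. Conditioning by rotational invariance is a known method for matrix-vector lower bounds [5, 12]. Here it is applied to all terms at once.

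**Theorem 4.2.** *For fixed folds and for leave-pair-out, if $d\ge C\log t$ and $N\le Q\le cNK$, then*

$$\mathcal E(Q)\ge\frac{c}{t^2\sqrt Q}.$$

*This holds even if a query returns all derivatives of the term at the queried point.*

**Remark 5.** The proof adapts Bakhvalov's bump construction for integration [3]. The held-out minimizers are about $1/t$ apart. With bounded third derivatives, each term can hide an independent gradient of size $t^{-2}$ at each of them.

### 4.2 Optimal Error of Approximate CV

**Theorem 4.3.** *For the class defined by Assumption 1, the following hold.*

*(i) If $CN\log^2N\le Q\le cN\min(t,d)$, then $\mathcal E(Q)=\tilde\Theta\big(\nu\sqrt N/(tQ)\big)$.*

*(ii) For fixed folds and for leave-pair-out, if $d\ge C\log t$ and $CN\min(t,d)\log^2N\le Q\le cNK$, then $\mathcal E(Q)=\tilde\Theta\big(t^{-2}Q^{-1/2}\big)$.*

*(iii) If $Q\ge CNK$, then $\mathcal E(Q)=O\big(e^{-cQ/(NK)}\big)$.*

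**Remark 6.** For $t$-fold CV with $d\ge t$, range (ii) is empty, and (i) and (iii) cover all budgets above one fit up to logarithmic factors. Leave-pair-out has a middle range in every high dimension. It has about $p^2$ hold-out sets, but the vectors $g_W$ lie close to a subspace of dimension $p$. For random folds with $d<t$, we have only the upper bound in the middle range.

## 5 APPLICATIONS

The following statements are substitutions into Theorems 3.4 and 4.1–4.3. All concern the class defined by Assumption 1, with the sample sizes tending to infinity.

### 5.1 Supervised Learning

**Corollary 5.1.** *For leave-one-out with $d\ge\sqrt s$, the optimal error with $s\log^3s$ queries is $\tilde\Theta(s^{-3/2})$. Reaching error $O(s^{-2})$ takes $\tilde\Theta(s^{3/2})$ queries.*

**Remark 7.** The familiar rate $s^{-2}$ [21, 24] therefore costs about $\sqrt s$ fits. No stochastic solver can attain it over the whole class at the cost of one fit. On the other hand, one accurate linear solve per point is wasteful by a factor of about $\sqrt s$.

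### 5.2 Semi-supervised Learning

**Corollary 5.2.** *For leave-one-out with $\min(s,d)\ge p^{\Omega(1)}$, the optimal error with $p^2\log^3p$ queries is $\tilde\Theta(1/(sp))$.*

**Remark 8.** The bound in [24] stays of order $s^{-2}$ however many unlabeled points are added. The optimal error at the cost of one fit is smaller by a factor of about $p/s$.

### 5.3 Pairwise Learning

**Corollary 5.3.** *For leave-pair-out with $d\ge p$ and fixed $\alpha>2$, the least number of queries giving error $p^{-\alpha}$ is*

$$\begin{cases}\tilde\Theta(p^{\alpha}),&2<\alpha\le3,\\ \tilde\Theta(p^3),&3\le\alpha\le7/2,\\ \tilde\Theta(p^{2\alpha-4}),&7/2\le\alpha\le4,\\ \tilde\Theta(p^4),&\alpha\ge4.\end{cases}$$

*Error $O(p^{-2})$ is attainable with $\tilde O(p^2)$ queries.*

**Remark 9.** Every polynomial improvement on the rate in [24, Remark 7] costs polynomially more than one fit. At accuracy $p^{-4}$, retraining for every pair is optimal up to logarithms.

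## 6 CONCLUSION

We have determined, up to logarithmic factors, the trade-off between accuracy and query cost for high-dimensional, smooth, strongly convex CV in the framework of [24]. The lower bounds are worst-case statements about losses accessed through their derivatives. As [24] permits, they use an evaluation loss different from the training loss. They do not exclude shortcuts for explicit models such as ridge regression. The dependence on the condition number and the exact logarithmic factors remain open.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 3.1

Write $F_W=R+\sum_a\omega_a^W\ell_a$, where $a$ runs over the at most $2N$ distinct training terms. The weights are known and nonnegative, and their sum is at most 2. Let $\bar\omega$ be the weights of $\bar F$.

Exchanging one element of $W$ changes at most two pointwise weights, by $1/(s-v)$ each. It changes at most $2p$ pair weights, by at most $2/(p-v)^2$ each. So it changes $\omega^W$ by $O(1/s)$ in $\ell_1$ norm, and therefore

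$$\|\omega^W-\bar\omega\|_1=O(v/s)=O(1/t).\tag{3}$$

Since $\|z\|=O(1)$, every $W$ satisfies $\|g_W\|,\|w_W\|=O(1/t)$ and $\|q_W\|=O(1)$.

For random folds, each fold is a uniform $m$-subset. Suppose a vector-valued function $f(W)$ changes by at most $\delta$ under one exchange. Reveal the elements of $W$ one at a time, and let $X_l$ be the Doob martingale of $f-\mathbb Ef$. A transposition couples the completions for any two choices of the next element, so the increments have norm at most $\delta$. Thus $\mathbb E\|X_l\|^2\le l\delta^2$, and expanding the fourth power gives

$$\mathbb E\|X_l\|^4\le\mathbb E\|X_{l-1}\|^4+8\delta^2\mathbb E\|X_{l-1}\|^2+3\delta^4.$$

Summing over $l$,

$$\mathbb E\|f(W)-\mathbb Ef(W)\|^4\le4m^2\delta^4.\tag{4}$$

The vectors $\tilde\theta$ and $z$ do not depend on the partition. We may therefore apply (4) to $g_W$ and $w_W$ with $\delta=O(1/s)$, and to $q_W$ with $\delta=O(1/m)$. Their means have norm at most $1/N$. Hence, for all three families,

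$$\mathbb E\operatorname{avg}_W\big(t^4\|g_W\|^4+t^4\|w_W\|^4+\|q_W\|^4\big)=O(\nu^2).$$

The two moment bounds follow from the Cauchy–Schwarz inequality and $\tau_0(\Gamma)\le\operatorname{avg}_W\|g_W\|\|q_W\|$.

Finally, $\operatorname{rank}\Gamma\le\min(K,d)$. This settles the last claim for $t$ folds, and for leave-pair-out when $k\ge d$. For leave-pair-out, inclusion–exclusion in (1) also gives vectors $f_1,\dots,f_p$ with

$$\|g_{\{i,j\}}-f_i-f_j\|=O(p^{-2}).$$

The error comes from the terms with both indices in $\{i,j\}$. So $\Gamma$ is within $O(p^{-2})$ in nuclear norm of a matrix of rank at most $p$. Since $\tau_p$ is the nuclear-norm distance to such matrices, $\tau_p(\Gamma)=O(p^{-2})$. ∎

### B A Stochastic Solver

We use the following standard estimate.

**Lemma B.1.** *Let $\mathcal K\ni0$ be closed and convex. Let $G=\mathbb E_\xi G_\xi$, where every $G_\xi:\mathcal K\to\mathbb R^d$ is $\Lambda$-Lipschitz and vanishes at 0. Suppose that $\langle G(x)-G(x'),x-x'\rangle\ge\sigma\|x-x'\|^2$ on $\mathcal K$, and that $G(x^*)=g$ for some $x^*\in\mathcal K$. Put $\eta=\sigma/(3\Lambda^2)$, $x_0=0$ and*

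$$x_l=\Pi_{\mathcal K}\big(x_{l-1}+\eta(g-\hat G_l(x_{l-1}))\big).$$

*Here the $\hat G_l$ are independent averages of $b$ samples $G_\xi$. Each batch is drawn i.i.d., or uniformly without replacement from a finite list. Then*

$$\mathbb E\|x_J-x^*\|^2\le\big((1-\eta\sigma)^J+1/b\big)\|x^*\|^2.$$

*If $\hat G_l=G$ for all $l$, the term $1/b$ can be omitted.*

*Proof.* Given $x=x_{l-1}$, the vector $\hat G_l(x)$ has mean $G(x)$ and variance at most

$$\Lambda^2\|x\|^2/b\le2\Lambda^2\|x-x^*\|^2+2\Lambda^2\|x^*\|^2/b.$$

Projection is nonexpansive, so the conditional mean of $\|x_l-x^*\|^2$ is at most

$$(1-2\eta\sigma+3\eta^2\Lambda^2)\|x-x^*\|^2+\frac{2\eta^2\Lambda^2}{b}\|x^*\|^2\le(1-\eta\sigma)\|x-x^*\|^2+\frac{\eta\sigma}{b}\|x^*\|^2.$$

Iterate this inequality. If $\hat G_l=G$, the variance is zero. ∎

The noiseless case justifies every use of gradient descent in this paper.

### C Proof of Lemma 3.2

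Write the singular value decomposition as $\Gamma=\sum_j\lambda_ju_j{u'_j}^{\mathrm T}$, with $\lambda_1\ge\lambda_2\ge\cdots$. The target is $\sum_j\lambda_j{u'_j}^{\mathrm T}H^{-1}u_j$. Take $\eta$ from Lemma B.1 and $J=O(\log n)$ with $(1-\eta\sigma)^J\le n^{-20}$.

**An exact telescoping sum.** Draw independent uniform permutations $\pi_1,\dots,\pi_J$ of $[n]$. For a dyadic interval $B\subseteq[n]$, run Lemma B.1 with $\mathcal K=\mathbb R^d$ and

$$\hat G_l(x)=\frac1{|B|}\sum_{a\in\pi_l(B)}H_ax.$$

The output is linear in $g$; call it $\Phi_Bg$. Computing it takes $J|B|$ products. For each fixed unit vector $u$,

$$\mathbb E\|(\Phi_B-H^{-1})u\|^2=O(1/|B|).$$

The matrix $\Phi_{[n]}$ is deterministic, and $\|\Phi_{[n]}-H^{-1}\|=O(n^{-10})$. Replacing $H^{-1}$ by $\Phi_{[n]}$ in the target therefore costs $O(\tau_0n^{-10})$.

Put $D_B=\Phi_B$ if $|B|=1$. Otherwise put $D_B=\Phi_B-\frac12(\Phi_{B'}+\Phi_{B''})$, where $B'$ and $B''$ are the halves of $B$. Then $\mathbb E\|D_Bu\|^2=O(1/|B|)$. For every choice of the permutations,

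$$\Phi_{[n]}=\sum_B\frac{|B|}{n}D_B.\tag{5}$$

**The leading directions.** Compute $\sum_{j\le2k}\lambda_j{u'_j}^{\mathrm T}\Phi_{[n]}u_j$ directly. This takes at most $2knJ$ products.

**The remaining directions.** Draw independent uniform signs $\epsilon_{B,j}$ and set

$$Z_B=\Big(\sum_{i>2k}\epsilon_{B,i}\sqrt{\lambda_i}\,u'_i\Big)^{\mathrm T}D_B\Big(\sum_{j>2k}\epsilon_{B,j}\sqrt{\lambda_j}\,u_j\Big),\qquad Z=\sum_B\frac{|B|}nZ_B.$$

Since $\sum_B|B|=n(1+\log_2n)$, computing $Z$ takes $O(n\log^2n)$ products. By (5), its mean given the permutations is $\sum_{j>2k}\lambda_j{u'_j}^{\mathrm T}\Phi_{[n]}u_j$. This value does not depend on the permutations.

Given the permutations, the $Z_B$ are independent. A quadratic form $\epsilon^{\mathrm T}A\epsilon$ in uniform signs has variance $\sum_{i<j}(A_{ij}+A_{ji})^2\le2\|A\|_F^2$. By Bessel's inequality,

$$\operatorname{Var}(Z_B\mid\pi)\le2\sum_{i,j>2k}\lambda_i\lambda_j({u'_i}^{\mathrm T}D_Bu_j)^2\le2\lambda_{2k+1}\sum_{j>2k}\lambda_j\|D_Bu_j\|^2.$$

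Since $\lambda_{2k+1}\le\tau_k/k$, the expectation of the right side is $O(\tau_k^2/(k|B|))$. Therefore

$$\operatorname{Var}Z=O\Big(\frac{\tau_k^2}{kn^2}\sum_B|B|\Big)=O\Big(\frac{\tau_k^2\log n}{kn}\Big).$$

Averaging $k$ independent copies of $Z$ proves the lemma. ∎

### D Proofs of Lemma 3.3 and Theorem 3.4

**One hold-out set.** Fix $W$. Put $\alpha=\|g_W\|$ and $\beta=\|q_W\|=O(1)$. Strong convexity gives

$$x_W\in\mathcal K_x:=\{x:\tilde\theta+x\in\Theta,\ \|x\|\le\alpha/\sigma\},\qquad y_W\in\mathcal K_y:=\{y:\|y\|\le\beta/\sigma\}.$$

These vectors solve $\nabla F_W(\tilde\theta+x)-\nabla F_W(\tilde\theta)=g_W$ and $Hy=q_W$. Apply Lemma B.1 to each equation, sampling terms in proportion to their weights and treating $R$ exactly. For $b\le2N^2$, this uses $O(b\log N)$ queries and gives $(\hat x,\hat y)\in\mathcal K_x\times\mathcal K_y$ with

$$\mathbb E\|\hat x-x_W\|^2=O(\alpha^2/b),\qquad\mathbb E\|\hat y-y_W\|^2=O(\beta^2/b).$$

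On $\mathcal K_x$, both $E_W$ and $T_W$ have size $O(\alpha^2)$ and Lipschitz constant $O(\alpha)$. By (3), $\|\Delta_W\|=O(1/t)$. Thus, on $\mathcal K_x\times\mathcal K_y$, the function $\Psi_W$ has Lipschitz constant $O(\alpha+\|w_W\|+\beta/t)$ in $x$ and $O(\alpha^2+\alpha/t)$ in $y$. It follows that

$$\mathbb E\big(\Psi_W(\hat x,\hat y)-\Psi_W(x_W,y_W)\big)^2=O(M_W^2/b).$$

At any point of this domain, $O(1)$ queries give an unbiased estimate of $\Psi_W$, as follows.

- For $E_W$, sample one evaluation term of $W$ uniformly.
- For $T_W$, sample one training term in proportion to $\omega_a^W$, and treat $R$ exactly.
- For $\Delta_W$, sample one training term in proportion to $|\bar\omega_a-\omega_a^W|$.

Divide each sampled contribution by its sampling probability, and add the known term $w_W^{\mathrm T}x$. The Taylor bounds hold term by term, so by (3) the estimate is always $O(M_W)$ in absolute value.

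Average $b$ such estimates at $(\hat x,\hat y)$ and call the result $Y_b(W)$. It costs $O(b\log N)$ queries and satisfies

$$|Y_b(W)|=O(M_W),\qquad\mathbb E\big(Y_b(W)-\Psi_W(x_W,y_W)\big)^2=O(M_W^2/b).\tag{6}$$

**Averaging over the family.** Let $2^{j_*}$ be the least power of two that is at least $Nk$. Since $k\le K\le N$, we have $2^{j_*}\le2N^2$.

At level 0, average $2^{j_*}$ independent copies of $Y_1(W)$. At level $j=1,\dots,j_*$, average $2^{j_*-j}$ independent copies of $Y_{2^j}(W)-Y_{2^{j-1}}(W)$. Each copy draws $W$ uniformly from the family, and the two parts of a difference use the same $W$. Output the sum of the levels, which are independent.

By (6), each level has variance $O(M^22^{-j_*})$. The expectations telescope, so the bias is $O(M2^{-j_*/2})$. There are $O(\log N)$ levels, and each costs $O(Nk\log N)$ queries. This proves Lemma 3.3. ∎

**Proof of Theorem 3.4.** Split each term $a$ of $\bar F$ into $\lceil N\bar\omega_a\rceil$ equal copies. There are at most $4N$ copies, each of weight at most $1/N$. Add copies of weight zero until their number $n$ is a power of two in $[4N,8N)$.

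To a copy of $\ell_a$ with weight $\omega$, assign the matrix $\nabla^2R(\tilde\theta)+n\omega\nabla^2\ell_a(\tilde\theta)$. These matrices have norm at most $9L$ and average to $H$. A product with any of them costs at most one query.

Now apply Lemmas 3.2 and 3.3 to (2). Given the family, the error is

$$O\left(\sqrt{\log N}\Big(\frac{\tau_k(\Gamma)}{k\sqrt N}+\frac{M}{\sqrt{Nk}}\Big)+N^{-10}\right).$$

Both claims follow from Lemma 3.1. For the first, use $\tau_k\le\tau_0$ and $k\le K\le t^2$. The term $N^{-10}$ is smaller than either claimed bound. ∎

### E Proofs of the Lower Bounds

In both proofs we draw the instance at random and bound the mean squared error under this distribution. By conditioning on the algorithm's random seed, we may take the algorithm to be deterministic.

#### E.1 The common construction

Write $\theta=(x,y)$ and take $R=\frac12\|\theta\|^2$. Let $\kappa>0$ be a small absolute constant. Let $u_1,\dots,u_r$ be unit vectors in the $x$-space, where $r\le t/8$.

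A *unit* means a fold in the case of fixed folds, and a point of $\mathcal S$ otherwise. Suppose there are $T$ units. Assign each of the $2r$ vectors $\pm u_l$ to $\lfloor T/(2r)\rfloor\ge4$ units, and assign zero to the others. Let $\phi_i$ be the vector of the unit containing $i$, and let $\phi_W$ be the mean of $\phi_i$ over $W$. Then $\sum_{i\in\mathcal S}\phi_i=0$.

If $\gamma_S=1$, start with $\ell_i=\kappa\phi_i^{\mathrm T}x$ and $\ell_{ij}=0$. In pairwise learning, start with $\ell_{ij}=\frac\kappa2(\phi_i+\phi_j)^{\mathrm T}x$. In both cases (1) becomes

$$\tfrac12\|\theta\|^2-\kappa h\,\phi_W^{\mathrm T}x,\qquad h=\frac{v}{s-v}=\Theta(1/t),\quad h\le1.\tag{7}$$

We will add an independent random function to each *hidden term*. The hidden terms are the $\ell_i$ in supervised learning, and the $\ell_{ij}=\ell_{ji}$ with $i<j$ otherwise. Their number $N'$ lies in $[N/4,N]$.

A hidden term *survives* $W$ if it involves no point of $W$. All surviving hidden terms have the same weight $\omega=\Theta(1/N)$, and their total weight is at most 1. A term involves at most two units, which gives the following fact.

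(∗) For each hidden term and each $l$, at least $T/(8r)$ units carry $u_l$ and are not involved in that term.

The added functions will have first three derivatives $O(\kappa)$ on $\Theta$, and Hessian $O(\kappa)$ on all of $\mathbb R^d$. For small $\kappa$, every $F_W$ and $\bar F$ is then $\frac12$-strongly convex, with gradient $O(\kappa)$ at the origin. Their minimizers lie inside $\Theta$, so Assumption 1 holds.

#### E.2 Proof of Theorem 4.1

Let $r=\lceil C_1Q/N\rceil$, where $C_1$ is a large constant chosen below. If the constant $c$ in the theorem is small enough, then $r\le\min(t/8,d/2)$. Take $x,y\in\mathbb R^r$, and let the $u_l$ be the standard basis. Any further coordinates appear only in $R$.

To hidden term $a$ add $\kappa y^{\mathrm T}A_ax$, where the $A_a$ are independent Haar orthogonal matrices. Take $e_i=-\phi_i^{\mathrm T}y$ or $e_{ij}=-\frac12(\phi_i+\phi_j)^{\mathrm T}y$. In either case $e_W=-\phi_W^{\mathrm T}y$.

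**Step 1: the score is almost linear in the hidden matrices.** Let $A_W=\omega\sum_{a\text{ survives }W}A_a$, so that $\|A_W\|\le1$. The stationarity equations are

$$x+\kappa A_W^{\mathrm T}y=\kappa h\phi_W,\qquad y+\kappa A_Wx=0.$$

Hence $e_W(\theta_W)=\kappa^2h\,\phi_W^{\mathrm T}A_W(I-\kappa^2A_W^{\mathrm T}A_W)^{-1}\phi_W$. Define

$$\Sigma_a=\operatorname{avg}_W\mathbf 1[a\text{ survives }W]\,\phi_W\phi_W^{\mathrm T},\qquad\mathrm{Lin}=\kappa^2h\omega\sum_a\langle A_a,\Sigma_a\rangle.$$

Then $|\mathrm{CV}-\mathrm{Lin}|\le2\kappa^4h\operatorname{avg}_W\|\phi_W\|^2\|A_W\|^3$.

For unit vectors $u$ and $u'$, the variable $u^{\mathrm T}A_au'$ is distributed as a coordinate of a uniform unit vector. It is therefore sub-Gaussian with variance proxy $1/r$. A union bound over two $\frac14$-nets of the sphere, each of size at most $9^r$, gives for fixed $W$ and $\zeta\ge5$

$$\Pr\big(\|A_W\|>2\zeta\omega\sqrt{N'}\big)\le81^re^{-r\zeta^2/2}\le e^{-\zeta^2/4}.$$

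So $\mathbb E\|A_W\|^6=O(N^{-3})$. Also $\mathbb E\|\phi_W\|^4=O(\nu^2)$, by (4) for random folds and trivially otherwise. The matrices are independent of the partition, so

$$\|\mathrm{CV}-\mathrm{Lin}\|_{L^2}\le C\kappa^4h\nu N^{-3/2}.\tag{8}$$

**Step 2: each $\Sigma_a$ has many large eigenvalues.** We claim that there is an absolute constant $c_0>0$ for which the following event $\mathcal G$ has probability at least $c_0$:

> Every $\Sigma_a$ has at least $c_0r-2$ eigenvalues that are at least $c_0\nu/r$.

For fixed folds, (∗) gives $\Sigma_a\succeq I/(8r)$.

For leave-pair-out, let $V$ be the set of $p-2$ points not involved in $a$. Then

$$4K\Sigma_a=(|V|-2)\sum_{i\in V}\phi_i\phi_i^{\mathrm T}+\Big(\sum_{i\in V}\phi_i\Big)\Big(\sum_{i\in V}\phi_i\Big)^{\mathrm T}.$$

Since $p\ge8$, fact (∗) gives $\Sigma_a\succeq(c/r)I$.

For random folds, put $\Sigma=\operatorname{avg}_W\phi_W\phi_W^{\mathrm T}$. At least half of the $\phi_i$ are unit vectors. The variance formula for sampling without replacement gives

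$$\mathbb E\operatorname{tr}\Sigma=\frac1m\cdot\frac{s-m}{s-1}\cdot\frac1s\sum_i\|\phi_i\|^2\ge\frac1{4m}.$$

Given one fold $W$, any other fold $W'$ is a uniform $m$-subset of $\mathcal S\setminus W$. The conditional mean of $\phi_W^{\mathrm T}\phi_{W'}$ is $-h\|\phi_W\|^2$. Since $\sum_i\phi_i\phi_i^{\mathrm T}\preceq(s/r)I$, its conditional variance is at most $2\|\phi_W\|^2/(mr)$. Using $r\le t$, we get

$$\mathbb E\|\Sigma\|_F^2\le\Big(\frac1t+h^2\Big)\mathbb E\|\phi_W\|^4+\frac{2\,\mathbb E\|\phi_W\|^2}{mr}=O\Big(\frac1{m^2r}\Big).$$

A uniformly chosen eigenvalue of $\Sigma$ thus has mean at least $1/(4mr)$ and second moment $O((mr)^{-2})$. By the Paley–Zygmund inequality, the expected fraction of eigenvalues that are at least $1/(8mr)$ is at least $2c_0$, for a small enough $c_0\le1/8$. This fraction is then at least $c_0$ with probability at least $c_0$. Each $\Sigma-\Sigma_a$ has rank at most 2, which proves the claim.

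**Step 3: what the queries reveal.** A query to hidden term $a$ can be answered from four products with $A_a$ or $A_a^{\mathrm T}$. We reveal these products to the algorithm. Queries to other terms reveal nothing.

The equation $A_a^{\mathrm T}u=u'$ is equivalent to $A_au'=u$. After $Q_a$ queries to term $a$, the transcript therefore specifies $A_a$ on a subspace $U_a$ with $\dim U_a\le4Q_a$.

Given the partition and the transcript, the matrices remain independent, and each $A_a$ restricts to a uniform isometry from $U_a^\perp$ to $(A_aU_a)^\perp$. This follows by induction on the products. The next term and vector are determined by the past. Conditioning a uniform isometry on the image or preimage of one vector leaves a uniform isometry between the orthogonal complements, and it does not affect the other matrices.

Let $P_a$ and $P'_a$ be the projectors onto $U_a^\perp$ and $(A_aU_a)^\perp$. The entries of a Haar matrix of order at most $r$ are uncorrelated and have variance at least $1/r$. Hence

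$$\operatorname{Var}\big(\langle A_a,\Sigma_a\rangle\mid\text{partition, transcript}\big)\ge\|P'_a\Sigma_aP_a\|_F^2/r.$$

At least $N'/2$ hidden terms have $Q_a\le2Q/N'$. For these terms, $\Sigma_a-P'_a\Sigma_aP_a$ has rank at most $2\dim U_a\le64Q/N$. Choose $C_1$ so that $2+64Q/N\le c_0r/2$.

On $\mathcal G$, Weyl's inequality then shows that $P'_a\Sigma_aP_a$ has at least $c_0r/2$ singular values that are at least $c_0\nu/r$. The conditional variance above is thus $\Omega(\nu^2/r^2)$. Summing over these independent terms, and using $\Pr(\mathcal G)\ge c_0$, every estimate satisfies

$$\|\widehat{\mathrm{CV}}-\mathrm{Lin}\|_{L^2}\ge\frac{c\,\kappa^2h\nu}{r\sqrt N}.\tag{9}$$

The constants in (8) and (9) do not depend on $\kappa$, and $r\le N$. For small $\kappa$, the bound in (8) is at most half of that in (9). The triangle inequality gives

$$\mathcal E(Q)=\Omega\Big(\frac{h\nu}{r\sqrt N}\Big)=\Omega\Big(\frac{\nu\sqrt N}{tQ}\Big).\qquad∎$$

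#### E.3 Proof of Theorem 4.2

Take $x\in\mathbb R^{d-1}$ and $y\in\mathbb R$, and let every evaluation term be $-y$. For any $r\le t$, there are unit vectors $u_1,\dots,u_r$ with $|u_l^{\mathrm T}u_{l'}|\le1/8$ whenever $l\ne l'$. Indeed, since $d\ge C\log t$, normalized random sign vectors have this property with positive probability by Hoeffding's inequality.

**The sites.** Define the set of *sites* $\mathcal Z$ to be $\{u_l\}$ for fixed folds, and $\{(u_l+u_{l'})/2:l<l'\}$ for leave-pair-out. Choose the least $r\ge2$ with $N'|\mathcal Z|\ge2Q$. Then $N|\mathcal Z|=\Theta(Q)$, and $N\le Q\le cNK$ ensures $r\le t/8$.

Consider the difference between two sites, or between a site and $\phi_W$ for $W$ in the family. It has the form $\frac12\sum_ln_lu_l$, where $n$ is an integer vector with at most four nonzero entries. We have

$$\Big\|\sum_ln_lu_l\Big\|^2\ge\|n\|_2^2-\tfrac18\big(\|n\|_1^2-\|n\|_2^2\big)\ge\tfrac58\|n\|_2^2.$$

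So every such difference is either zero or longer than $1/3$.

**The bumps.** Fix a smooth function $\chi$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Put $\psi(\theta)=y\,\chi(\|\theta\|^2)$. Its first three derivatives are bounded independently of $d$. Let $\rho=\kappa h/8$. To hidden term $a$ add

$$\kappa\rho^3\sum_{\zeta\in\mathcal Z}\xi_{a,\zeta}\,\psi\Big(\frac{\theta-(\kappa h\zeta,0)}{\rho}\Big),$$

where the $\xi_{a,\zeta}$ are independent uniform signs. The centers are more than $2\rho$ apart, so the closed supports are disjoint. The first three derivatives of the sum are therefore $O(\kappa)$.

**The score.** Let $W$ belong to the family. If $\phi_W$ is not a site, the minimizer $(\kappa h\phi_W,0)$ of (7) lies outside all supports. It remains stationary, and so $e_W(\theta_W)=0$.

Suppose instead that $\phi_W=\zeta\in\mathcal Z$. Within distance $\rho/2$ of $(\kappa h\zeta,0)$, the objective equals (7) plus $\mu_Wy$, where

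$$\mu_W=\kappa\rho^2\omega\sum_{a\text{ survives }W}\xi_{a,\zeta},\qquad|\mu_W|\le\kappa\rho^2<\rho/2.$$

The point $(\kappa h\zeta,-\mu_W)$ is stationary, so it equals $\theta_W$. Consequently

$$\mathrm{CV}=\kappa\rho^2\omega\sum_{a,\zeta}f_{a,\zeta}\,\xi_{a,\zeta},$$

where $f_{a,\zeta}$ is the fraction of hold-out sets $W$ such that $\phi_W=\zeta$ and $a$ survives $W$. By (∗), this fraction is $\Omega(1/r)$ for fixed folds and $\Omega(1/r^2)$ for leave-pair-out. In both cases it is $\Omega(1/|\mathcal Z|)$. Each sign thus has coefficient $\Omega(t^{-2}/Q)$.

**The error.** All derivatives of one term at one point depend on at most one sign, and the query determines which one. Reveal that sign. After $Q$ queries, at least $Q$ signs remain unrevealed, and given the transcript they are independent and uniform. The conditional variance of CV is therefore $\Omega(Q\cdot t^{-4}/Q^2)$. This gives $\mathcal E(Q)=\Omega(t^{-2}Q^{-1/2})$. ∎

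### F Proof of Theorem 4.3

For the upper bounds in (i) and (ii), apply Theorem 3.4 with $k=\lfloor Q/(CN\log^2N)\rfloor$. The errors are

$$O\Big(\frac{\nu\sqrt N\log^{5/2}N}{tQ}\Big)\qquad\text{and}\qquad O\Big(\frac{\log^{3/2}N}{t^2\sqrt Q}\Big),$$

respectively. Theorems 4.1 and 4.2 give the matching lower bounds.

For (iii), run $\Omega(Q/(NK))$ steps of projected gradient descent on each $F_W$, and evaluate $e_W$ at the result. The claim follows from the noiseless case of Lemma B.1 and the bound on $\nabla e_W$. ∎
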